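# Finite-Sample Bounds for Passive Langevin Dynamics: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snow and Krishnamurthy stated a finite-sample 2-Wasserstein bound for passive stochastic gradient Langevin dynamics (PSGLD), a sampler used in adaptive inverse reinforcement learning. As printed, their theorem has a three-line proof, because its hypotheses are inconsistent. If the offending hypothesis is deleted, the theorem is false: under the prescribed parameters the distance tends to infinity. We give a short, complete proof of a corrected theorem for the same recursion, initialization, target and metric. It uses one controlled coupling and the Poincaré inequality on a ball. For Gaussian and Gaussian-mixture sampling densities, polynomially many iterations in $1/\delta$ give accuracy $\delta$.

## I. Introduction

An observer watches a learner evaluate noisy gradients of an unknown cost $J:\mathbb R^N\to\mathbb R_+$, and has no say in where they are evaluated. How many gradients does the observer need in order to sample from the Gibbs measure $\pi_\infty\propto e^{-\beta J}$, whose log-density reveals the cost? Snow and Krishnamurthy answer this in [1, Theorem 1]. We show that their statement needs repair, and give a short proof of the repaired statement.

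### A. Context

Ordinary Langevin sampling requires a gradient at the sampler's own position. Krishnamurthy and Yin [2] introduced PSGLD, which weights each observed gradient by a kernel of its distance from that position. They proved weak convergence to a diffusion that preserves $\pi_\infty$. The volatility of this diffusion is a probability density $p$, so it vanishes at infinity. This is the main obstacle to a finite-sample analysis.

### B. Non-Asymptotic Analysis. Relation to [1]

Following Raginsky, Rakhlin and Telgarsky [3], the argument in [1] separates discretization error from convergence of the diffusion. It then uses Gyöngy's mimicking theorem, a weighted transportation inequality, two Lyapunov criteria, the Otto–Villani theorem and more than a dozen auxiliary lemmas. We know of no other finite-sample analysis of this recursion. The later work [4] replaces the kernel by a Malliavin estimator.

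We keep the splitting of [3] and use two other existing ideas.

- *Controlled coupling.* One steers a diffusion toward another process and pays for the steering with Girsanov's theorem. This is the generalized coupling method of Hairer, Mattingly and Scheutzow [5] and Kulik and Scheutzow [6]. The applications closest to ours are by Ustimenko and Beznosikov [7] and Hamaguchi and Taguchi [8], who treat discretization schemes.
- *Weak Poincaré inequalities.* Röckner and Wang [9] obtain convergence rates from local Poincaré inequalities. See [10] for weak Poincaré inequalities in Langevin sampling.

The control in [6] requires a bounded inverse volatility, which PSGLD lacks. Our observation is that a control proportional to $p$ suffices, so that $1/p$ never enters the discretization bound.

### C. Main Result and Proof Technique

*Main Result (Informal):* The theorem of [1] holds vacuously, and fails once its hypotheses are made consistent (Theorem 1). With a fixed sampling density that describes the data, PSGLD does reach any 2-Wasserstein accuracy under an explicit parameter schedule (Theorem 2).

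**Theorem 2 is a corrected statement, not the printed one.** It changes the schedule, ties the data to the sampling density, and assumes that this density is positive with a Lipschitz gradient. We prove that changes of the first two kinds are unavoidable. We do not claim this for the third.

*Proof Technique:* A martingale estimate removes the kernel. A controlled coupling compares the resulting process with the diffusion. An energy estimate and the Poincaré inequality on a ball then bring the diffusion to equilibrium. No lemma of [1] is used.

### D. Organization

Section II gives the model. Sections III and IV state the two results. Section V collects preliminaries, and Section VI proves Theorem 2. The Appendix contains the counterexamples and an extension to dependent data.

## II. The Forward Learner's Data and Passive Langevin Dynamics

The forward learner produces points $\theta_j\in\mathbb R^N$ and noisy gradients $g_j=\nabla J(\theta_j)+\xi_j$. Given a base density $\pi_0$, a kernel $K$ and scales $\gamma,\Delta>0$, put
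$$p(x)=\gamma^{-N}\pi_0(x/\gamma),\qquad K_\Delta(v)=\Delta^{-N}K(v/\Delta).$$
The PSGLD recursion is
$$\alpha_{j+1}=\alpha_j-\epsilon\Big[\tfrac\beta2K_\Delta(\theta_j-\alpha_j)g_j-\nabla p(\alpha_j)\Big]p(\alpha_j)+\sqrt\epsilon\,p(\alpha_j)w_j,\qquad \alpha_0\sim p. \tag{1}$$
The $w_j$ are standard Gaussian vectors. The variables $\alpha_0,w_0,w_1,\dots$ are independent of each other and of the data. Write $\pi_k=\mathrm{Law}(\alpha_k)$ for $k\ge1$.

Let $\nu_t$ be the law at time $t$ of the diffusion
$$d\alpha(t)=b(\alpha(t))\,dt+p(\alpha(t))\,dW_t,\qquad \alpha(0)\sim p, \tag{2}$$
where
$$F=p\nabla J,\qquad b=p\,\big(\nabla p-\tfrac\beta2F\big).$$
Its generator is
$$\mathcal Lf=\tfrac12p^2\,\nabla\!\cdot\!\nabla f+\langle b,\nabla f\rangle=\frac1{2\pi_\infty}\nabla\!\cdot\!\big(p^2\pi_\infty\nabla f\big). \tag{3}$$

We write $|\cdot|$ for the Euclidean norm and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The distance $\mathcal W_2(\mu,\nu)$ is the infimum of $\|X-Y\|_2$ over couplings, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

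## III. Main Result I. The Finite-Sample Bound as Printed

Theorem 1 of [1] prescribes
$$\epsilon\le\Big(\frac{\delta}{\log(1/\delta)}\Big)^2\wedge1,\qquad k\epsilon=\beta c_{LS}\log\frac1\delta,\qquad \gamma\in[\epsilon^2,\epsilon^{3/2}],$$
together with a rule for $\Delta$. Here $c_{LS}$ is meant to be a logarithmic Sobolev constant of (2). The conclusion is
$$\mathcal W_2(\pi_k,\pi_\infty)\le\delta\big[C_4+\sqrt{2c_{LS}C_3}\big]+\delta\sqrt{10c_{LS}N\log(1/\delta)}. \tag{4}$$
Among its assumptions A1–A8 are the following.

- **A2.** Both $J$ and $\nabla J$ are Lipschitz on $\mathbb R^N$, with constants $L_J$ and $L$.
- **A3.** If $J$ has unbounded support, there are $m>0$ and $b_0\ge0$ with $\langle x,\nabla J(x)\rangle\ge m|x|^2-b_0$ for all $x$.

**Theorem 1.**

*(a) No cost that has a Gibbs measure satisfies A2 and A3. Hence [1, Theorem 1] holds vacuously.*

*(b) Let $\pi_0$ be a differentiable Lipschitz density with $\pi_0(x)\le e^{-|x|^2}$ for large $|x|$. Suppose that, for a fixed $M$,*
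$$0\le K(v)\le M|v|^{-N},\qquad \sup_j\mathbb E\big(|\theta_j|^2+|g_j|^2\big)\le M.$$
*Let $\mu$ be any probability measure with finite second moment. There is $c>0$ such that*
$$\mathcal W_2(\pi_k,\mu)\ge c\,\epsilon^{-7/2}$$
*for all sufficiently small $\epsilon$, all $\gamma\le\epsilon^{3/2}$, all $\Delta>0$ and all $1\le k\le\epsilon^{-3}$.*

*Proof of (a).* If $J$ has bounded support, then $e^{-\beta J}=1$ outside a bounded set, and there is no Gibbs measure. Otherwise
$$m|x|^2-b_0\le\langle x,\nabla J(x)\rangle\le L_J|x|$$
for all $x$, which is impossible. ∎

Part (b) is proved in Appendix A. With positive probability the first step throws the iterate far into the tail of $p$, where it stays.

*Discussion:* The natural repair is to delete the Lipschitz condition on $J$ itself, which [3] does not impose. All remaining assumptions of [1] then hold in the following example:

- $J(x)=|x|^2/2$ and $\beta=4$;
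- $\pi_0$ is the centered isotropic Gaussian density with maximum value $1$;
- the kernel and the gradient noise are standard Gaussian;
- the forward learner runs $\theta_{j+1}=\theta_j-g_j/8$ from $\theta_0\sim p$.

Fix $\delta$ and let $\epsilon\to0$. The constants $C_3$ and $C_4$ stay bounded, whatever finite value is substituted for $L_J$ in $C_4$. So does the bound on $c_{LS}$ asserted in [1]. Thus the right side of (4) stays bounded, while the left side diverges by (b).

The rule for $\Delta$ in [1] evaluates $K^{-1}$ above $\sup K$, where it is undefined. Part (b) covers every $\Delta$, so no interpretation of that rule helps. Since $\mu$ is arbitrary, neither does restricting the Gibbs measure to a bounded domain.

## IV. Main Result II. A Corrected Finite-Sample Bound

### A. Assumptions

Fix any $\beta,\gamma>0$, and let $\mathcal H_j=\sigma(\theta_i,g_i:i<j)$.

- **H1.** $J\ge0$, $\nabla J$ is $L$-Lipschitz, and $\langle x,\nabla J(x)\rangle\ge m|x|^2-b_0$ with $m>0$.
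- **H2.** $\pi_0$ is positive, $\nabla\pi_0$ is Lipschitz, and $\pi_0(x)\le e^{-|x|^2}$ for large $|x|$.
- **H3.** $K$ is a bounded probability density with finite first moment.
- **H4.** $\mathbb E[\xi_j\mid\mathcal H_j,\theta_j]=0$ and $\mathbb E[|\xi_j|^2\mid\mathcal H_j,\theta_j]\le\zeta$.
- **H5.** Given $\mathcal H_j$, the point $\theta_j$ has density $p$.

*Discussion of assumptions:* H1, H3 and H4 are weaker than their counterparts in [1], and no lower bound on $\beta$ is needed. After a choice of scale, H2 covers Gaussians and finite Gaussian mixtures.

H5 is the independent-data model used in the introduction of [1]. Appendix C replaces it by a mixing condition with limiting density $p$. Some link between $p$ and the data is necessary (Appendix B). For a restarted gradient method, the mixing condition concerns the long-run density of the iterates, which generally differs from the restart density.

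From now on, $c$ and $C$ denote positive constants that depend only on $N,\beta,J,p,K,\zeta$. They may change from line to line, and we do not track their values.

### B. Main Result and Discussion. Finite-Sample Bound

Put
$$s=2+\beta L\gamma^2,\qquad p_R=\min_{|x|\le R}p(x),\qquad V(R,T)=\frac{e^{\beta LR^2}}{Tp_R^2}+e^{-\beta mR^2/4}.$$

*Algorithmic Parameter Specifications:* For $\delta\in(0,1)$ choose, in order,
$$R^2=\frac{16s}{\beta m}\log\frac1\delta,\qquad T\ge1\vee\frac{e^{\beta LR^2}}{\delta^{4s}p_R^2},\qquad \Delta\le\frac{\delta^4}{T^8},\qquad k\ge\frac T{\Delta^{N+2}},\qquad\epsilon=\frac Tk. \tag{5}$$

**Theorem 2 (Finite-Sample 2-Wasserstein Bound).** *Assume H1–H5. If $T=k\epsilon\ge1$, $\Delta\le1$ and $\epsilon\le\Delta^{N+2}$, then for every $R>0$,*
$$\mathcal W_2(\pi_k,\pi_\infty)\le CT^2\Delta^{1/4}+C\,V(R,T)^{1/(4s)}. \tag{6}$$
*In particular, the choices (5) give $\mathcal W_2(\pi_k,\pi_\infty)\le C\delta$.*

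*Bound Discussion:* Suppose $p(x)\ge ce^{-C|x|^2}$, as holds for finite Gaussian mixtures. Then $T$ and $k=O(T^{8N+17}\delta^{-4N-8})$ can be taken polynomial in $1/\delta$. The exponents depend on the problem and are not optimized.

This is more than the roughly $\delta^{-2}$ iterations claimed in [1]. Appendix B shows that the polynomial horizon $T$ cannot in general be replaced by a logarithmic one. On the other hand, the forward learner no longer has to adapt $\gamma$ to the observer's accuracy.

## V. Preliminaries for Proof of Theorem 2

### A. Elementary Estimates

**Lemma 1.** *The Gibbs density satisfies*
$$ce^{-2\beta L|x|^2/3}\le\pi_\infty(x)\le Ce^{-\beta m|x|^2/3}. \tag{7}$$
*The functions $p,F,b$ are bounded and Lipschitz. There is a constant $\lambda>0$ such that, for all $x,z$,*
$$2\langle z,b(x+z)-b(x)\rangle+2N\big(p(x+z)-p(x)\big)^2\le2\lambda\big(p(x)+|z|\big)|z|^2. \tag{8}$$

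*Proof.* Smoothness gives $J(x)\le\frac23L|x|^2+C$. Integrating dissipativity along rays gives $J(x)\ge\frac m2(|x|^2-1)-b_0\log|x|$ for $|x|\ge1$. These imply (7).

Let $L_p$ be the Lipschitz constant of $\nabla p$. Then
$$0\le p\big(x-\nabla p(x)/L_p\big)\le p(x)-|\nabla p(x)|^2/(2L_p),$$
which is Glaeser's inequality $|\nabla p|^2\le2L_pp$. Thus $p$ and $\nabla p$ have Gaussian decay, while $\nabla J$ grows at most linearly. It follows that $p,F,b$ are bounded and Lipschitz. Almost everywhere,
$$|Db|\le\beta p|\nabla p||\nabla J|+\tfrac\beta2Lp^2+|\nabla p|^2+L_pp\le Cp.$$
On the ball of radius $|z|$ about $x$, both $|Db|$ and $|\nabla p|^2$ are therefore at most $C(p(x)+|z|)$. This gives (8). ∎

Let $d(\mu,\nu)$ be the infimum of $\mathbb E(1\wedge|X-Y|)$ over couplings. This is a metric, and $d\le\mathrm{TV}$. Since $r^2\le(1\wedge r)^{1/2}(1+r^2)$ for $r\ge0$, Cauchy–Schwarz gives
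$$\mathcal W_2(\mu,\nu)^4\le C\big(1+\mu(|x|^4)+\nu(|x|^4)\big)\,d(\mu,\nu). \tag{9}$$

### B. Classical Tools

Beyond basic Itô calculus, we use three textbook facts.

**Girsanov's theorem** [11, §3.5]. Let $u$ be bounded and progressively measurable, and let $dX_t=b(X_t)dt+p(X_t)(dW_t+u_tdt)$ with $X_0\sim p$. Then
$$\mathrm{TV}(\mathrm{Law}(X_T),\nu_T)\le\frac12\Big(\int_0^T\mathbb E|u_t|^2dt\Big)^{1/2}. \tag{10}$$
Indeed, $X$ solves (2) under the Girsanov measure $\mathbb Q$, and $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac12\int_0^T\mathbb E|u_t|^2dt$. Pinsker's inequality gives (10).

**The backward equation** [12, §2.2]. Suppose a diffusion operator has locally Hölder coefficients and is locally uniformly elliptic. For bounded continuous $f$, the problem $\partial_tv=\mathcal Lv$, $v_0=f$, has a bounded solution that is continuous for $t\ge0$ and $C^{1,2}$ for $t>0$. This applies to (3). Itô's formula identifies the solution as $Q_tf(x)=\mathbb E[f(\alpha(t))\mid\alpha(0)=x]$.

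**The Poincaré inequality on a ball** [13, §5.8.1]. If $h\in C^1(\mathbb R^N)$ has Lebesgue mean $\bar h$ on $B_R=\{|x|\le R\}$, then
$$\int_{B_R}(h-\bar h)^2dx\le C_NR^2\int_{B_R}|\nabla h|^2dx. \tag{11}$$

## VI. Proof of Main Result (Theorem 2)

### A. 2-Wasserstein Bound for Diffusion Approximation

Realize $\sqrt\epsilon\,w_j=W_{(j+1)\epsilon}-W_{j\epsilon}$ for a Brownian motion $W$ independent of $\alpha_0$ and the data. Define
$$A_t=\alpha_{\lfloor t/\epsilon\rfloor},\qquad Y_t=\alpha_0+\int_0^tb(A_r)\,dr+\int_0^tp(A_r)\,dW_r.$$

**Lemma 2.** *For $0\le t\le T$, we have $\|A_t-Y_t\|_2\le CT\Delta$.*

*Proof.* Comparing with (1),
$$\alpha_n-Y_{n\epsilon}=-\frac{\beta\epsilon}2\sum_{j<n}e_j,\qquad e_j=p(\alpha_j)\big[K_\Delta(\theta_j-\alpha_j)g_j-F(\alpha_j)\big]. \tag{12}$$
Let $\mathcal G_j$ be generated by $\mathcal H_j$, $\alpha_0$ and $w_0,\dots,w_{j-1}$. By H3–H5 and the Lipschitz property of $F$,
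$$\big|\mathbb E[e_j\mid\mathcal G_j]\big|=p(\alpha_j)\Big|\int K(v)\big(F(\alpha_j+\Delta v)-F(\alpha_j)\big)dv\Big|\le C\Delta.$$
Also $\mathbb E|e_j|^2\le C\Delta^{-N}$, because $\int K_\Delta^2\le C\Delta^{-N}$ and $p\,(|\nabla J|^2+\zeta)$ is bounded. Orthogonality of the martingale differences $e_j-\mathbb E[e_j\mid\mathcal G_j]$ gives, for $n\le k$,
$$\|\alpha_n-Y_{n\epsilon}\|_2\le CT\Delta+C\sqrt{T\epsilon\Delta^{-N}}\le CT\Delta.$$
Finally, $\|Y_t-Y_{n\epsilon}\|_2\le C\sqrt\epsilon\le C\Delta$ for $n=\lfloor t/\epsilon\rfloor$. ∎

**Lemma 3.** $\mathcal W_2(\pi_k,\nu_T)\le CT^2\Delta^{1/4}$.

*Proof.* With $\lambda$ from (8), steer a copy of the diffusion toward $Y$:
$$dX_t=b(X_t)dt+p(X_t)(dW_t+u_tdt),\qquad X_0=\alpha_0,$$
$$u_t=\frac{\lambda Z_t}{1\vee|Z_t|},\qquad Z_t=Y_t-X_t.$$
The coefficients are adapted, bounded and uniformly Lipschitz in $X_t$, so there is a unique solution.

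Let $\tau$ be the first time that $|Z_t|=1/T$. Before $\tau$ we have $u_t=\lambda Z_t$, and the Itô drift of $|Z|^2$ is
$$\begin{aligned}
&2\langle Z,b(A)-b(X)\rangle+N\big(p(A)-p(X)\big)^2-2\lambda p(X)|Z|^2\\
&\qquad\le2\lambda|Z|^3+C|Z||A-Y|+C|A-Y|^2\\
&\qquad\le\frac CT|Z|^2+CT|A-Y|^2.
\end{aligned}$$
For the first inequality, insert $b(Y)$ and $p(Y)$ and apply (8). The control cancels the term $2\lambda p(X)|Z|^2$ that (8) produces. The second inequality uses $|Z|\le1/T$ and Young's inequality.

Lemma 2 and Gronwall's inequality give $\mathbb E|Z_{t\wedge\tau}|^2\le CT^4\Delta^2$ for $t\le T$. Whether or not $\tau\le t$, we have $1\wedge|Z_t|\le T|Z_{t\wedge\tau}|$. Hence
$$\big\|1\wedge|Z_t|\big\|_2\le CT^3\Delta.$$
Since $|u_t|=\lambda(1\wedge|Z_t|)$, this also bounds the cost in (10). Therefore
$$d(\mathrm{Law}(Y_T),\nu_T)\le\mathbb E(1\wedge|Z_T|)+\mathrm{TV}(\mathrm{Law}(X_T),\nu_T)\le CT^4\Delta.$$
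Both $Y$ and (2) have bounded coefficients, so their fourth moments at time $T$ are at most $CT^4$. By (9), $\mathcal W_2(\mathrm{Law}(Y_T),\nu_T)\le CT^2\Delta^{1/4}$. Lemma 2 at $t=T$ finishes the proof. ∎

### B. 2-Wasserstein Distance for Diffusion Convergence

**Lemma 4.** $\mathcal W_2(\nu_T,\pi_\infty)\le C\,V(R,T)^{1/(4s)}$.

*Proof.* Let $f$ be continuous with $0\le f\le1$, and put $v_t=Q_tf$.

*Energy and invariance.* Take smooth compactly supported cutoffs $0\le\chi_n\le1$, equal to $1$ on $B_n$, with $|\nabla\chi_n|\le C/n$. By (3), integration by parts and Young's inequality,
$$\frac d{dt}\int\chi_n^2v_t^2\,d\pi_\infty=-\int p^2\langle\nabla(\chi_n^2v_t),\nabla v_t\rangle\,d\pi_\infty\le-\frac12\int\chi_n^2p^2|\nabla v_t|^2d\pi_\infty+\frac C{n^2}.$$
Integrating in time and letting $n\to\infty$ gives
$$\int_0^T\!\!\int p^2|\nabla v_t|^2\,d\pi_\infty\,dt\le2. \tag{13}$$
Likewise $\frac d{dt}\int\chi_nv_t\,d\pi_\infty=-\frac12\int p^2\langle\nabla\chi_n,\nabla v_t\rangle d\pi_\infty$. By (13), the time integral of the right side tends to zero as $n\to\infty$. Thus $\pi_\infty$ is invariant. By Jensen's inequality, $Q_t$ contracts every $L^r(\pi_\infty)$, $r\ge1$, and $\mathrm{Var}_{\pi_\infty}(v_t)$ is nonincreasing.

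*Variance.* Let $\bar v_t$ be the Lebesgue mean of $v_t$ on $B_R$. For $0<t\le T$, (11) and (7) give
$$\begin{aligned}
\mathrm{Var}_{\pi_\infty}(v_T)\le\int(v_t-\bar v_t)^2d\pi_\infty
&\le CR^2\int_{B_R}|\nabla v_t|^2dx+\pi_\infty(B_R^c)\\
&\le\frac{Ce^{\beta LR^2}}{p_R^2}\int p^2|\nabla v_t|^2d\pi_\infty+Ce^{-\beta mR^2/4}.
\end{aligned}$$
Averaging over $t$ and using (13) yields $\mathrm{Var}_{\pi_\infty}(v_T)\le C\,V(R,T)$.

*Initial law.* Since $p\le Ce^{-|x|^2/\gamma^2}$ and $s>\beta L\gamma^2$, (7) shows that $\int(p^s/\pi_\infty)^{1/(s-1)}dx<\infty$. For bounded or nonnegative $h$, Hölder's inequality now gives
$$|\nu_T(h)|=\Big|\int Q_Th\,\frac p{\pi_\infty}\,d\pi_\infty\Big|\le C\|Q_Th\|_{L^s(\pi_\infty)}.$$
First take $h=f-\pi_\infty(f)$. As $|Q_Th|\le1$ and $s\ge2$, the right side is at most $C\,V(R,T)^{1/s}$. The supremum over $f$ gives
$$\mathrm{TV}(\nu_T,\pi_\infty)\le C\,V(R,T)^{1/s}.$$
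Next take $h=|x|^4$. Contraction and (7) give $\nu_T(|x|^4)\le C$. Now apply (9). ∎

### C. Controlling the 2-Wasserstein Distance

Lemmas 3 and 4 and the triangle inequality give (6). Under (5), $T^2\Delta^{1/4}\le\delta$ and $V(R,T)\le2\delta^{4s}$. This proves Theorem 2. ∎

## VII. Conclusion

The bound of [1] is vacuous as printed, and its rule of shrinking the sampling density makes PSGLD diverge. With that density fixed and matched to the data, four short lemmas give a finite-sample guarantee. The optimal iteration count remains open. We have not examined the cost reconstruction theorem of [1], which takes (4) as an input.

## Appendix

### A. Proof of Theorem 1(b)

Here the constants and the $O_{\mathbb P}$ bounds are uniform in $\epsilon,\gamma,\Delta,k$. Put
$$\Lambda=\epsilon\gamma^{-2N-1}\ge\epsilon^{-7/2},\qquad U=\alpha_0/\gamma\sim\pi_0.$$

*The first step.* Since $\alpha_0$ is independent of $\theta_0$ and $p\le C\gamma^{-N}$, we have $\mathbb P(|\theta_0-\alpha_0|\le r\gamma)\le Cr^N$. For every $\Delta$ we have $K_\Delta(v)\le M|v|^{-N}$, so $K_\Delta(\theta_0-\alpha_0)=O_{\mathbb P}(\gamma^{-N})$. Thus (1) gives
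$$\alpha_1=\Lambda\,\pi_0(U)\nabla\pi_0(U)+O_{\mathbb P}\big(\gamma+\epsilon\gamma^{-2N}+\sqrt\epsilon\,\gamma^{-N}\big).$$
The remainder is $o_{\mathbb P}(\Lambda)$ as $\epsilon\to0$. Because $\pi_0^2$ is Lipschitz and not constant, $\pi_0(U)\nabla\pi_0(U)\ne0$ with positive probability. So there is $a>0$ such that $\mathbb P(|\alpha_1|\ge3a\Lambda)\ge2a$ for small $\epsilon$.

*The later steps.* By Markov's inequality and a union bound, all of $|\theta_j|,|g_j|,|w_j|$ with $j<k$ are at most $a\Lambda$, except with probability $Ck/\Lambda^2\le C\epsilon^4$. For small $\epsilon$, these bounds and $|\alpha_1|\ge3a\Lambda$ therefore hold together with probability at least $a$.

On this event, whenever $|\alpha_j|\ge2a\Lambda$, we have
$$K_\Delta(\theta_j-\alpha_j)\le C,\qquad |\nabla p(\alpha_j)|\le C\gamma^{-N-1},\qquad p(\alpha_j)\le\gamma^{-N}e^{-4a^2\Lambda^2}.$$
Since $\gamma^{-2N-1}=\Lambda/\epsilon\le\Lambda^2$, it follows for small $\epsilon$ that
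$$|\alpha_{j+1}-\alpha_j|\le C\Lambda^3e^{-4a^2\Lambda^2}\le1/\Lambda\le1/k.$$
By induction, $|\alpha_k|\ge3a\Lambda-1\ge2a\Lambda$ on the event. Hence
$$\mathcal W_2(\pi_k,\mu)\ge\|\alpha_k\|_2-\mu(|x|^2)^{1/2}\ge2a^{3/2}\Lambda-C\ge c\,\epsilon^{-7/2}.\qquad∎$$

### B. Necessity of the Other Changes

*1) The horizon cannot be logarithmic.* Assume H1, H2 and $\beta L\gamma^2<1$. Let $\varphi_z$ be the translate to $z$ of a fixed nonzero smooth bump $0\le\varphi\le1$ supported in $B_1$. Since $|b|+p^2\le Cp$, Itô's formula and (7) give, for $|z|\ge1$ and $T\ge2$,
$$\nu_T(\varphi_z)\le CTe^{-(|z|-1)^2/\gamma^2},\qquad \pi_\infty(\varphi_z)\ge ce^{-\beta L|z|^2}.$$
Take $|z|^2$ to be a large constant times $\log T$. The first bound is then at most half the second. As $\varphi_z$ is bounded and Lipschitz, both $\mathrm{TV}(\nu_T,\pi_\infty)$ and $\mathcal W_2(\nu_T,\pi_\infty)$ are at least $T^{-C}$.

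In particular, (2) has no finite logarithmic Sobolev constant, since one would force exponential convergence. Under H1–H5, Lemma 3 transfers the lower bound on $\mathcal W_2$ to PSGLD as $\Delta\to0$ with $\epsilon\le\Delta^{N+2}$.

*2) The data must be constrained further.* Assumption A1 of [1] asks only for $\theta_0\sim p$, bounded second moments, and lower bounds on the size and conditional variance of the gradients.

Fix $p$ and use Gaussian noise. Let $\theta_0\sim p$, and let $\theta_1,\theta_2,\dots$ be independent and uniform on $B_1$. Take $J=|x|^2/2$ and a ball $B$ disjoint from $B_1$ with $p(B),\pi_\infty(B)<1/4$. Put $J'=J+M(1-\varphi)$, where $0\le\varphi\le1$ is a nonzero smooth bump supported in $B$. For large $M$, the Gibbs measure of $J'$ gives $B$ mass above $3/4$.

Both problems satisfy A1 and H1–H4. Their data coincide unless $\theta_0\in B$, so the two output laws of any algorithm are within $1/4$ in total variation. Their Gibbs measures are more than $1/2$ apart. Total variation is lower semicontinuous under weak convergence, so no sequence of algorithms converges to the correct target in both problems.

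### C. Dependent Data

**Proposition 1.** *Assume H1–H4. Suppose that $K$ is Lipschitz, that $\sup_j\mathbb E|\theta_j|^4<\infty$, and that*
$$\rho(\ell):=\sup_{j\ge\ell}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\theta_j\mid\mathcal H_{j-\ell}),p\big)\to0\quad\text{as }\ell\to\infty.$$
*Then Theorem 2 holds without H5, provided also that $\rho(\ell)\vee\ell\epsilon\le\Delta^{4N+8}$ for some $\ell\ge1$. The constant $C$ now depends on the fourth-moment bound as well.*

*Proof.* H5 was used only to bound $\|\epsilon\sum_{j<n}e_j\|_2$ by $CT\Delta$ in (12). We recover this bound by freezing the slow variable, a standard device in stochastic approximation [14]. Define
$$\Phi(x,\theta)=p(x)\Big[K_\Delta(\theta-x)\nabla J(\theta)-\int K(v)F(x+\Delta v)\,dv\Big].$$
Then $\int\Phi(x,\theta)p(\theta)d\theta=0$, and
$$|\Phi(x,\theta)|\le C\Delta^{-N}(1+|\theta|),\qquad|\Phi(x,\theta)-\Phi(y,\theta)|\le C\Delta^{-N-1}(1+|\theta|)(1\wedge|x-y|).$$
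We have
$$e_j=\Phi(\alpha_j,\theta_j)+p(\alpha_j)K_\Delta(\theta_j-\alpha_j)\xi_j+O(\Delta).$$
The middle terms are martingale differences, and contribute at most $C\Delta^{-N}\sqrt{T\epsilon}$. The terms $\Phi(\alpha_j,\theta_j)$ with $j<\ell$ contribute at most $C\ell\epsilon\Delta^{-N}$.

For $j\ge\ell$, put $D_j=\Phi(\alpha_{j-\ell},\theta_j)$. From (1),
$$\|\alpha_j-\alpha_{j-\ell}\|_2\le C\ell\epsilon\Delta^{-N}+C\sqrt{\ell\epsilon}\le C\Delta^{2N+4}.$$
Hölder's inequality therefore gives
$$\|\Phi(\alpha_j,\theta_j)-D_j\|_2\le C\Delta^{-N-1}\big\|1\wedge|\alpha_j-\alpha_{j-\ell}|\big\|_4\le C\Delta.$$

Let $q_j=\mathrm{Law}(\theta_j\mid\mathcal H_{j-\ell})$. The data are independent of $\alpha_0$ and the $w_i$, so
$$\bar D_j:=\mathbb E[D_j\mid\mathcal G_{j-\ell}]=\int\Phi(\alpha_{j-\ell},\theta)\,(q_j-p)(d\theta).$$
Two applications of Cauchy–Schwarz and the fourth-moment bound give
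$$\mathbb E|\bar D_j|^2\le C\Delta^{-2N}\,\mathbb E\int(1+|\theta|)^2\,|q_j-p|(d\theta)\le C\Delta^{-2N}\rho(\ell)^{1/2}\le C\Delta^2.$$

Finally, the variables $D_j-\bar D_j$ are orthogonal when their indices differ by more than $\ell$. They contribute at most $C\Delta^{-N}\sqrt{T\ell\epsilon}$. Every contribution is thus at most $CT\Delta$. Lemma 2 follows, and the rest of the proof is unchanged. ∎
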